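# Compact Formulations for Decision-Dependent Information Discovery: Approximation up to Logarithmic Rank and Tight Size Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust combinatorial optimization with decision-dependent information discovery. The $n$ cost deviations range over a box intersected with $s$ inequalities $A\xi\le r$, and the nominal polytope has a compact linear description. Omer, Poss and Rougier evaluate a set of observations by a linear program made of $O(n^s)$ copies of the nominal polytope. They derive a mixed-integer linear program (MILP) whose only integer variables are the observations. Both are compact for constant $s$.

We show that $O(1/\varepsilon)^{\rho}\log(2n/\varepsilon)$ copies suffice in the linear program, where $\rho$ is the rank of $A$, if one accepts an error of $\varepsilon$ times the gap between the robust and nominal values. For fixed $\varepsilon$, we obtain a compact linear program and a compact MILP whenever $\rho=O(\log n)$, for any number of rows and any signs in $A$.

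We also prove lower bounds for formulations whose constraints do not depend on the nominal costs, with errors measured against the largest possible cost deviation. For fixed $s$ and nominal polytopes with $O(n)$ constraints, the worst-case size is $n^{1\pm o(1)}\min\{n,1/\varepsilon\}^s$. In particular, the known exact formulation has optimal size up to a factor $n^{o(1)}$. For $\varepsilon\le 1/360$, compactness cannot be extended beyond logarithmic rank.

**Keywords** robust combinatorial optimization, information discovery, compact formulations, nonnegative rank.

## 1 Introduction

In decision-dependent information discovery (DDID), a decision maker may measure some uncertain parameters before committing to a solution. The robust model is due to Vayanos et al. [22], and has been applied to preference elicitation [22] and to routing [15]. We work in the setting of Omer, Poss and Rougier [14], which involves the following nonempty sets, all given by rational data.

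- $\mathcal W\subseteq\{0,1\}^n$, defined by linear inequalities, contains the admissible observation vectors.
- $\mathcal P=\{y\in\mathbb R^n\mid By\ge b,\ 0\le y\le 1\}$ is the nominal polytope.
- $\mathcal Y=\mathcal P\cap\mathbb Z^n$ contains the nominal solutions.
- $\Xi=\{\xi\in\mathbb R^n\mid A\xi\le r,\ 0\le\xi\le d\}$ contains the cost deviations.

Let $\Xi(w,\bar\xi)$ be the set of those $\xi\in\Xi$ with $\xi_i=\bar\xi_i$ whenever $w_i=1$. For nominal costs $c$, the problem is

$$z^{\rm DDID}=\min_{w\in\mathcal W}\Phi(w),\qquad \Phi(w)=\max_{\bar\xi\in\Xi}\ \min_{y\in\mathcal Y}\ \max_{\xi\in\Xi(w,\bar\xi)}(c+\xi)^Ty. \tag{DDID}$$

When $\operatorname{conv}(\mathcal Y)=\mathcal P$ and $A$ has a constant number $s$ of rows, [14, Theorem 8] expresses $\Phi(w)$ as a linear program with $O(n^s)$ copies of $\mathcal P$. We ask how many copies are needed, and for which uncertainty polytopes polynomially many suffice.

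### 1.1 Literature review

For $w=\mathbf 0$, computing $\Phi(w)$ is the min-max problem. Bertsimas and Sim [3] reduced it to $n+1$ nominal problems under one budget constraint, by enumerating a dual multiplier. Poss [17] gave exact and approximation algorithms for several knapsack constraints, that is, for $A\ge0$. When $s$ is part of the input, the problem is $\mathcal{NP}$-hard for easy nominal problems, even if the budgets concern disjoint sets of items [10].

The $K$-adaptability formulations of (DDID) [15, 22] apply to every polytope. They keep $K$ binary copies of $y$, so they do not give a linear program for $\Phi$. The formulations of [14] do, and they allow arbitrary signs in $A$. Later work has mainly addressed complexity under a single budget. Chen et al. [7] treat discrete budgets. Chen et al. [6] prove that (DDID) is $\mathcal{NP}$-hard even when $\mathcal Y$ consists of all pairs of items, so one cannot expect to remove the integrality of $w$. We know of no earlier improvement on the count $O(n^s)$ for general $\mathcal P$ and $\Xi$, nor of a matching lower bound.

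Our upper bounds use coverings of convex bodies [18], which were made algorithmic in [1, 8] and applied to matrices of logarithmic rank in [1]. Our lower bounds use the link between formulations and nonnegative rank [4, 9, 23]. Sinha [20] bounded the nonnegative rank of lopsided unique disjointness, up to a constant factor in the exponent. We need the sharp exponent, and we obtain it for small shifts by the information-theoretic method of [2, 5, 16]. We also use a lifting theorem of Kothari et al. [13].

### 1.2 Contributions and structure of the paper

Let $\rho$ be the rank of $A$ and let $z^0=\min_{y\in\mathcal Y}c^Ty$. Assume that $\operatorname{conv}(\mathcal Y)=\mathcal P$. For $0<\varepsilon\le1$, our main result is a linear program with at most $(C/\varepsilon)^\rho\log(2n/\varepsilon)$ copies of $\mathcal P$, where $C$ is an absolute constant. Its value $\Phi_\varepsilon(w)$ satisfies

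$$\Phi(w)\le\Phi_\varepsilon(w)\le\Phi(w)+\varepsilon\,(\Phi(w)-z^0). \tag{1}$$

If $c\ge0$, this implies $\Phi_\varepsilon(w)\le(1+\varepsilon)\Phi(w)$. We also construct a MILP that minimizes $\Phi_\varepsilon$ and has $w$ as its only integer variables. For fixed $\varepsilon$, both programs are built in polynomial time when $\rho=O(\log n)$. Thus, at an arbitrarily small loss, logarithmic rank replaces the constant number of rows required in [14].

Rounding the multipliers to a grid is natural for the min-max problem with $A\ge 0$. In (DDID), the observed values change the right-hand side left to the adversary, and with it the scale and shape of the grid. We show that $2^{O(\rho)}$ reference scenarios account for all observed values, and that the multiplier can be chosen with enough slack to pay for its own rounding.

We then show that neither the loss nor the bound on the rank can be avoided. These results are unconditional. They concern formulations in which $c$ appears only in the objective, as in [14], and whose error is at most $\varepsilon\max_{y\in\mathcal Y,\xi\in\Xi}\xi^Ty$. For fixed $s$ and nominal polytopes with $O(n)$ constraints, the worst-case size is $n^{1\pm o(1)}\min\{n,1/\varepsilon\}^s$. For $\varepsilon\le1/360$, size $2^{\Omega(s)}$ can be necessary although $n$ is polynomial in $s$.

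Section 2 collects the tools. Section 3 treats $\Phi$, and Section 4 treats the full problem. Section 5 contains the lower bounds. Two technical lemmas are proved in the appendix.

### 1.3 Notations

We write $a_i\in\mathbb R^s$ for the $i$-th column of $A$ and $m$ for the number of rows of $B$. We set $\rho=1$ if $A=0$. As in [14], $\mathcal W^1$ and $\mathcal W^0$ are the sets of observed and unobserved indices, $[n]=\{1,\dots,n\}$ and $[x]^+=\max\{x,0\}$. Sums of sets are Minkowski sums, logarithms are in base 2, and the parameters given to algorithms are rational. The nonnegative rank $\operatorname{rank}_+U$ is the least number of nonnegative rank-one matrices that sum to $U$.

## 2 Preliminary results

### 2.1 Lists of multipliers

Fix $w\in\{0,1\}^n$. For $\alpha\in\mathbb R^s_+$, $y\in\{0,1\}^n$ and $\bar\xi\in\Xi$, define

$$\ell(\alpha,y,\bar\xi)=c^Ty+r^T\alpha+\sum_{i\in\mathcal W^1}\bar\xi_i(y_i-a_i^T\alpha)+\sum_{i\in\mathcal W^0}d_i[y_i-a_i^T\alpha]^+,\qquad \psi(\alpha,\bar\xi)=\ell(\alpha,\mathbf 0,\bar\xi).$$

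Both functions are affine in $\bar\xi$. The function $\psi$ does not depend on $c$, and it is convex and positively homogeneous in $\alpha$.

Let $\mathcal A$ contain the points of $\mathbb R^s_+$ determined by $s$ linearly independent equations among $a_i^T\alpha=0$, $a_i^T\alpha=1$ and $\alpha_k=0$. At most $\rho$ of these equations involve columns of $A$, so $|\mathcal A|\le(2ns+1)^\rho$. By Cramer's rule, we can compute in polynomial time a number $R\ge1$ with $\mathbf 1^T\alpha\le R$ for all $\alpha\in\mathcal A$. The next lemma restates [14, Theorem 4].

**Lemma 1.** *For all $y\in\mathcal Y$ and $\bar\xi\in\Xi$,*

$$\max_{\xi\in\Xi(w,\bar\xi)}(c+\xi)^Ty=\min_{\alpha\ge0}\ell(\alpha,y,\bar\xi)=\min_{\alpha\in\mathcal A}\ell(\alpha,y,\bar\xi).$$

*Proof.* The first equality is Lagrangian duality for the constraints $A\xi\le r$. The hyperplanes defining $\mathcal A$ cut $\mathbb R^s_+$ into pointed polyhedra on which $\ell(\cdot,y,\bar\xi)$ is affine. The minimum is finite, so it is attained at one of their vertices. ◀

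**Observation 1.** *For all $\alpha,\delta\in\mathbb R^s_+$, $y\in\mathcal Y$ and $\bar\xi\in\Xi$,*

$$\psi(\alpha,\bar\xi)\ge0,\qquad \ell(\alpha,y,\bar\xi)\ge z^0+\psi(\alpha,\bar\xi), \tag{2}$$

$$\ell(\alpha+\delta,y,\bar\xi)\le\ell(\alpha,y,\bar\xi)+\psi(\delta,\bar\xi). \tag{3}$$

*Proof.* Since $d_i[-a_i^T\alpha]^+\ge-\bar\xi_ia_i^T\alpha$, we have $\psi(\alpha,\bar\xi)\ge\alpha^T(r-A\bar\xi)\ge0$. The second inequality follows from $y\ge0$, $\bar\xi\ge 0$ and $c^Ty\ge z^0$. The third follows from the subadditivity of $[\cdot]^+$. ◀

A *list* is a finite nonempty set $\mathcal L\subset\mathbb R^s_+$. Its value is

$$\Phi_{\mathcal L}(w)=\max_{\bar\xi\in\Xi}\ \min_{\alpha\in\mathcal L,\,y\in\mathcal Y}\ell(\alpha,y,\bar\xi).$$

By Lemma 1, $\Phi_{\mathcal L}(w)\ge\Phi(w)$, with equality for $\mathcal L=\mathcal A$. The linear program of [14], in its dual form, extends to any list. Put $\gamma_{\alpha,i}=d_i[-a_i^T\alpha]^+$ and $\beta_{\alpha,i}=d_i[1-a_i^T\alpha]^+-\gamma_{\alpha,i}$.

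**Proposition 2.** *If $\operatorname{conv}(\mathcal Y)=\mathcal P$, then $\Phi_{\mathcal L}(w)$ is the value of*

$$\begin{aligned}
\min\quad&\sum_{\alpha\in\mathcal L}\Big(c^Ty_\alpha+r^T\alpha\,u_\alpha+\sum_{i\in[n]}(1-w_i)(\gamma_{\alpha,i}u_\alpha+\beta_{\alpha,i}y_{\alpha,i})\Big)+r^T\mu+d^T\sigma\\
\text{s.t.}\quad&a_i^T\mu+\sigma_i\ge w_i\sum_{\alpha\in\mathcal L}(y_{\alpha,i}-a_i^T\alpha\,u_\alpha),\qquad\forall\, i\in[n]\\
&By_\alpha\ge u_\alpha b,\quad 0\le y_\alpha\le u_\alpha\mathbf 1,\qquad\forall\,\alpha\in\mathcal L\\
&\sum_{\alpha\in\mathcal L}u_\alpha=1,\qquad\mu,\sigma\ge0.
\end{aligned}\tag{4}$$

*This program has $O(|\mathcal L|(n+m)+s)$ variables and constraints.*

*Proof.* For binary $y$, we have $d_i[y_i-a_i^T\alpha]^+=\gamma_{\alpha,i}+\beta_{\alpha,i}y_i$. After this substitution $\ell$ is affine in $y$, so $\mathcal Y$ can be replaced by $\mathcal P$. The inner minimum is unchanged if we allow convex combinations over $\mathcal L$, with weights $u_\alpha$ and scaled points $y_\alpha\in u_\alpha\mathcal P$.

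The resulting function is affine in $(u,y)$ and affine in $\bar\xi$, and both range over polytopes. By the minimax theorem, we may exchange the maximum and the minimum. Dualizing the maximization over $\Xi$, with multipliers $\mu$ and $\sigma$, gives (4). ◀

### 2.2 Relationship with the nominal problem

Let $\xi^{\max}_i=\max_{\xi\in\Xi}\xi_i$ and $\Delta=\min_{y\in\mathcal Y}(c+\xi^{\max})^Ty-z^0$. Computing $\Delta$ takes $n$ linear programs and two nominal problems.

**Observation 2.** *For every $w$, we have $\Delta/n\le\Phi(w)-z^0\le\Delta$.*

*Proof.* The upper bound holds because $\xi\le\xi^{\max}$ on $\Xi$. Averaging $n$ maximizers, one for each coordinate, gives $\hat\xi\in\Xi$ with $\hat\xi\ge\xi^{\max}/n$. The adversary may choose $\bar\xi=\xi=\hat\xi$, so

$$\Phi(w)\ge\min_{y\in\mathcal Y}(c+\xi^{\max}/n)^Ty\ge(1-1/n)z^0+(z^0+\Delta)/n.$$ ◀

### 2.3 Covering a polytope

A finite set $V$ is a *$\theta$-cover* of $K$ if $K\subseteq V-\theta K$. The following is essentially a special case of Dadush's covering algorithm [8], which is analyzed in an oracle model. We give a direct proof because we also need to control encoding lengths.

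**Lemma 3.** *Let $K$ be a polytope of dimension $k$, given as a linear image of a rational polyhedron described by inequalities, and let $0<\theta\le1$. A $\theta$-cover of $K$ with at most $(28/\theta)^k$ points can be computed deterministically, in time polynomial in the input size and $(2/\theta)^k$.*

*Proof.* See Appendix A. ◀

## 3 Computing Φ

### 3.1 Reference scenarios

By (3), moving a multiplier by $\delta$ costs at most $\psi(\delta,\bar\xi)$. This cost depends on the observed values. We first show that few scenarios suffice to bound it.

**Lemma 4.** *In time polynomial in the input size and $2^\rho$, one can compute a set $\mathcal C\subseteq\Xi$ with $|\mathcal C|\le28^\rho$ and the following property. For every $\bar\xi\in\Xi$ there is $p\in\mathcal C$ such that*

$$\psi(\delta,\bar\xi)\le2\,\psi(\delta,p),\qquad\forall\,\delta\in\mathbb R^s_+. \tag{5}$$

*If $A\ge0$, one can take $\mathcal C=\{\mathbf 0\}$, and then $\psi(\delta,\mathbf 0)=r^T\delta$ for every $w$.*

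*Proof.* Let $\phi(\xi)=\sum_{i\in\mathcal W^1}\xi_ia_i$. The polytope $T=\phi(\Xi)$ has dimension at most $\rho$. Compute a $1$-cover $V$ of $T$ by Lemma 3. For each $v\in V$ with $v/2\in T$, put in $\mathcal C$ one point $p\in\Xi$ with $\phi(p)=v/2$.

Given $\bar\xi\in\Xi$, there are $v\in V$ and $\xi'\in\Xi$ with $\phi(\bar\xi)=v-\phi(\xi')$. Then $v/2\in T$ by convexity, and we take the corresponding $p$. The value $\psi(\delta,\xi)$ is an affine function of $\phi(\xi)$. Hence $2\psi(\delta,p)=\psi(\delta,\bar\xi)+\psi(\delta,\xi')$, and (5) follows from (2).

If $A\ge0$, then $r\ge0$ because $\Xi\neq\emptyset$. So $\mathbf 0\in\Xi$, and $\psi(\delta,\bar\xi)\le r^T\delta=\psi(\delta,\mathbf 0)$. ◀

The multiplier that is optimal for $\bar\xi$ may be very large. We use instead the one that is optimal for a nearby scenario.

**Lemma 5.** *For all $\bar\xi,p\in\Xi$ and $\eta>0$, there are $\alpha\in\mathcal A$ and $y\in\mathcal Y$ such that*

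$$\ell(\alpha,y,\bar\xi)+\eta\,\psi(\alpha,p)\le\Phi(w)+\eta\,(\Phi(w)-z^0). \tag{6}$$

*Proof.* The point $\xi'=(\bar\xi+\eta p)/(1+\eta)$ lies in $\Xi$. By Lemma 1, some $(\alpha,y)\in\mathcal A\times\mathcal Y$ satisfies $\ell(\alpha,y,\xi')\le\Phi(w)$. As $\ell$ is affine in its last argument,

$$\ell(\alpha,y,\bar\xi)+\eta\,\ell(\alpha,y,p)\le(1+\eta)\Phi(w).$$

It remains to use $\ell(\alpha,y,p)\ge z^0+\psi(\alpha,p)$, which is (2). ◀

### 3.2 Linear programming formulation

We now round the multiplier of Lemma 5. The term $\eta\,\psi(\alpha,p)$ in (6) absorbs most of the rounding error.

**Theorem 6.** *Let $w\in\{0,1\}^n$, $0<\varepsilon\le1$ and $0<\Delta_1\le\Delta_2$. There is a list $\mathcal L$, independent of $c$ and $\mathcal Y$, with*

$$|\mathcal L|\le\Big(\frac C\varepsilon\Big)^{\rho}\log\frac{2\Delta_2}{\varepsilon\Delta_1},$$

*such that, whenever $\Phi(w)-z^0\le\Delta_2$,*

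$$\Phi(w)\le\Phi_{\mathcal L}(w)\le\Phi(w)+\varepsilon\max\{\Delta_1,\ \Phi(w)-z^0\}.$$

*The list can be computed in time polynomial in the input size and the above bound on $|\mathcal L|$. If $A\ge0$, it does not depend on $w$.*

*Proof.* Let $\eta=\varepsilon/2$, $J=\lceil\log(3\Delta_2/(\eta\Delta_1))\rceil$ and $\mathcal H=\{2^j\Delta_1\mid j=0,\dots,J\}$. For each $p$ in the set $\mathcal C$ of Lemma 4, define

$$\hat\psi_p(\alpha)=\psi(\alpha,p)+\frac{\Delta_1}{R}\mathbf 1^T\alpha,\qquad K_p=\{A^T\alpha\mid\alpha\ge0,\ \hat\psi_p(\alpha)\le1\}.$$

Since $\psi\ge 0$, the added term makes $K_p$ bounded. It is therefore a polytope of dimension at most $\rho$, and linearizing the positive parts puts it in the form required by Lemma 3. Compute an $(\eta/4)$-cover $V_p$ of $K_p$.

For $v\in V_p$, let $\alpha_v$ be an optimal solution of

$$\min\{r^T\alpha\mid\alpha\ge0,\ A^T\alpha=v\},$$

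and discard $v$ if this program is infeasible. The program is never unbounded, because $r^T\alpha\ge\xi^Tv$ for any $\xi\in\Xi$. We take

$$\mathcal L=\{h\,\alpha_v\mid h\in\mathcal H,\ p\in\mathcal C,\ v\in V_p\}.$$

Then $|\mathcal L|\le28^\rho(224/\varepsilon)^\rho(J+1)$, which gives the stated size and running time. If $A\ge0$, then by Lemma 4 no step involves $w$.

To bound $\Phi_{\mathcal L}(w)$, fix $\bar\xi\in\Xi$. Choose $p\in\mathcal C$ satisfying (5), and then $(\alpha,y)\in\mathcal A\times\mathcal Y$ satisfying (6). Since $\ell(\alpha,y,\bar\xi)\ge z^0$, inequality (6) gives $\eta\,\psi(\alpha,p)\le(1+\eta)(\Phi(w)-z^0)\le2\Delta_2$. Since $\mathbf 1^T\alpha\le R$,

$$\hat\psi_p(\alpha)\le\psi(\alpha,p)+\Delta_1\le3\Delta_2/\eta\le2^J\Delta_1.$$

Let $h$ be the smallest element of $\mathcal H$ with $\hat\psi_p(\alpha)\le h$. Either $h=\Delta_1$ or $h<2\hat\psi_p(\alpha)$. In both cases $h\le2(\psi(\alpha,p)+\Delta_1)$.

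The point $A^T\alpha/h$ lies in $K_p$. So there are $v\in V_p$ and $\delta\ge0$ with

$$A^T(\alpha+\delta)=hv,\qquad\hat\psi_p(\delta)\le\eta h/4.$$

In particular, $v$ was not discarded. By (5),

$$\psi(\delta,\bar\xi)\le\eta h/2\le\eta\,\psi(\alpha,p)+\eta\Delta_1.$$

The vectors $h\alpha_v$ and $\alpha+\delta$ have the same image under $A^T$, and $r^T(h\alpha_v)\le r^T(\alpha+\delta)$. Using (3) and (6), we conclude that

$$\begin{aligned}
\ell(h\alpha_v,y,\bar\xi)\le\ell(\alpha+\delta,y,\bar\xi)&\le\ell(\alpha,y,\bar\xi)+\eta\,\psi(\alpha,p)+\eta\Delta_1\\
&\le\Phi(w)+\eta(\Phi(w)-z^0)+\eta\Delta_1.
\end{aligned}$$

As $\bar\xi$ was arbitrary and $2\eta=\varepsilon$, the result follows. ◀

▶ *Remark 7.* If $A\ge0$ and $r>0$, there is an explicit list, with $s$ in place of $\rho$. For each $h\in\mathcal H$, take all $\alpha\ge0$ such that $r^T\alpha\le(1+\eta/2)h$ and each $r_k\alpha_k$ is an integer multiple of $\eta h/(2s)$. Rounding every coordinate up gives $\psi(\delta,\bar\xi)\le r^T\delta\le\eta h/2$, which is what the proof uses. This grid has at most $(e(2+4/\varepsilon))^s$ points for each $h$.

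**Theorem 8.** *Assume that $\operatorname{conv}(\mathcal Y)=\mathcal P$. Let $w\in\{0,1\}^n$, $0<\varepsilon\le1$ and $L=(C/\varepsilon)^\rho\log(2n/\varepsilon)$. In time polynomial in the input size and $L$, one can construct a linear program with $O(L(n+m)+s)$ variables and constraints whose value $\Phi_\varepsilon(w)$ satisfies (1).*

*Proof.* If $\Delta=0$, then $\Phi(w)=z^0$ by Observation 2, and we use the nominal linear program. Otherwise, apply Theorem 6 with $\Delta_1=\Delta/n$ and $\Delta_2=\Delta$, and insert the list in (4). Observation 2 then gives (1). ◀

Theorem 6 makes no assumption on $\mathcal P$. It therefore also gives an approximate extension of [14, Proposition 6].

**Corollary 9.** *Suppose that linear functions can be minimized over $\mathcal Y$ in polynomial time, that $\rho=O(\log n)$, and that $\varepsilon\in(0,1]$ is fixed. Then a value satisfying (1) can be computed in polynomial time.*

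*Proof.* If $\Delta=0$, return $z^0$. Otherwise, take the list used for Theorem 8. The value $\Phi_{\mathcal L}(w)$ is the maximum of $\zeta$ subject to $\bar\xi\in\Xi$ and $\zeta\le\ell(\alpha,y,\bar\xi)$ for all $(\alpha,y)\in\mathcal L\times\mathcal Y$. These constraints can be separated by solving $|\mathcal L|$ nominal problems, so the ellipsoid method applies [12]. ◀

## 4 Solving the full problem

We now let $w$ vary. When $A$ has negative entries, the list depends on $w$ and must be computed inside the MILP. For this we use the classical simulation of Boolean circuits by linear constraints, see [21].

**Theorem 10.** *Assume that $\operatorname{conv}(\mathcal Y)=\mathcal P$, and let $\varepsilon$ and $L$ be as in Theorem 8. In time polynomial in the input size and $L$, one can construct a MILP whose only integer variables are $w$, and whose value for each fixed $w\in\mathcal W$ is $\Phi_\varepsilon(w)$. Every optimal $w^*$ satisfies*

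$$\Phi(w^*)\le z^{\rm DDID}+\varepsilon\,(z^{\rm DDID}-z^0).$$

*If $A\ge0$, the MILP has $O(L(n+m)+s)$ variables and constraints besides those of $\mathcal W$.*

*Proof.* The case $\Delta=0$ is immediate, so let $\Delta>0$. Recall that the product $z=\kappa x$ of a value $\kappa\in\{0,1\}$ and a variable $x\in[-X,X]$ is modeled exactly by the linear constraints $|z|\le X\kappa$ and $|z-x|\le X(1-\kappa)$.

If $A\ge0$, one list serves all $w$. We add $w\in\mathcal W$ to (4) and linearize the products $w_iu_\alpha$ and $w_iy_{\alpha,i}$.

In general, we repeat elements so that the lists of all $w$ have the same length. The coefficients of (4) that depend on $w$ multiply only the variables $u_\alpha$ and $y_{\alpha,i}$, which lie in $[0,1]$. Write each such coefficient as $(p^+-p^-)/q$, with integers $p^\pm\ge0$ and $q\ge1$. By Theorem 6, a deterministic algorithm computes these integers from $w$ in time polynomial in the input size and $L$. Within a bound of the same form, we can construct a circuit of AND and NOT gates that maps $w$ to their binary digits. Let $k$ be the number of digits of each integer.

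We introduce one continuous variable $z$ for each gate. A NOT gate with input $x$ gives $z=1-x$. An AND gate with inputs $x,x'$ gives $0\le z\le x$, $z\le x'$ and $z\ge x+x'-1$. For binary $w$, induction along the circuit shows that every gate variable takes its correct binary value.

Next, we replace each product of a coefficient $(p^+-p^-)/q$ and a variable $x\in[0,1]$ by a new variable $z\in[-2^k,2^k]$, subject to $qz=(p^+-p^-)x$. After expansion in binary digits, both sides are sums of products of a gate variable and a bounded variable. We linearize these products as above. For fixed $w\in\mathcal W$, the resulting program is equivalent to (4).

Finally, if $\hat w$ solves (DDID), then $\Phi(w^*)\le\Phi_\varepsilon(w^*)\le\Phi_\varepsilon(\hat w)$, and (1) gives the bound. ◀

## 5 Lower bounds on the size of formulations

For a single cost vector, $\Phi(w)$ is a number and has a trivial formulation. As is usual for extended formulations, we therefore require one feasible set to serve all cost vectors. We write $\Phi_c$ to show the dependence on $c$, and we put

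$$F(y)=\max_{\xi\in\Xi}\xi^Ty,\qquad D=\max_{y\in\mathcal Y}F(y).$$

An *$\varepsilon$-formulation* of $\Phi(w)$ consists of a polyhedron $Q$ and affine maps $y(\cdot)$ and $\zeta(\cdot)$, all independent of $c$, such that

$$\Big|\min_{q\in Q}\big(c^Ty(q)+\zeta(q)\big)-\Phi_c(w)\Big|\le\varepsilon D,\qquad\forall\,c\in\mathbb R^n.$$

Its *size* is the number of inequalities describing $Q$.

**Observation 3.** *Assume that $\operatorname{conv}(\mathcal Y)=\mathcal P$. For $0<\varepsilon\le1$, there is an $\varepsilon$-formulation of size $O((C/\varepsilon)^\rho\log(2/\varepsilon)(n+m)+s)$. For fixed $s$, there is a $0$-formulation of size $O(n^s(n+m))$.*

*Proof.* We have $0\le\Phi_c(w)-z^0\le D$ for all $c$. If $D=0$, use the nominal linear program. Otherwise, use (4) with the list of Theorem 6 for $\Delta_1=\Delta_2=D$. The exact formulation is that of [14], namely (4) with $\mathcal L=\mathcal A$. ◀

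Our lower bounds hold already for $w=\mathbf 0$. They thus also apply to any MILP that becomes an $\varepsilon$-formulation when $w$ is fixed, provided that $\mathbf 0\in\mathcal W$. We start from a version of the factorization theorem of [4, 23].

**Lemma 11.** *Suppose that $\Phi(\mathbf 0)$ has an $\varepsilon$-formulation of size $\omega$, and let $\gamma\ge\varepsilon D$. Let $(y^x)$ be a finite family in $\mathcal Y$, and let $(c^S)$ be a finite family of cost vectors with $\Phi_{c^S}(\mathbf 0)\ge\underline z$ for all $S$. Then the matrix with entries*

$$(c^S)^Ty^x+F(y^x)-\underline z+2\gamma$$

*has nonnegative rank at most $\omega+2$.*

*Proof.* Let $v(c)$ be the value of the formulation, and let $\varphi(y)=\min\{\zeta(q)\mid q\in Q,\ y(q)=y\}$. Since $v(\mathbf 0)$ is finite, $\varphi$ is a proper polyhedral convex function. By biconjugation, $\varphi(y)=\sup_c(v(c)-c^Ty)$. For $y\in\mathcal Y$ we have $v(c)\le c^Ty+F(y)+\gamma$ for all $c$, so $\varphi(y)\le F(y)+\gamma$. Hence there are points $q^x\in Q$ with $y(q^x)=y^x$ and $\zeta(q^x)\le F(y^x)+\gamma$.

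The affine function $(c^S)^Ty(q)+\zeta(q)-\underline z+\gamma$ is nonnegative on $Q$. By Farkas' lemma, it agrees on $Q$ with a nonnegative combination of the $\omega$ slacks and the constant $1$. Its values at the points $q^x$ therefore form a matrix of nonnegative rank at most $\omega+1$. Adding $F(y^x)+\gamma-\zeta(q^x)\ge0$ to each row $x$ gives the stated matrix and raises the nonnegative rank by at most one. ◀

### 5.1 A fixed number of constraints

Let $E$ be a set of $N$ positions and let $M\ge2$ be an integer. For $x\in[M]^E$ and a family $S=(S_e)_{e\in E}$ of subsets of $[M]$, let $k(x,S)$ be the number of positions $e$ with $x_e\in S_e$.

**Lemma 12.** *Let $U$ be a nonnegative matrix with rows indexed by $x$ and columns indexed by $S$. Suppose that $U(x,S)=1$ when $k(x,S)=0$, and that $U(x,S)=\delta$ when $k(x,S)=1$, where $0\le\delta\le1/(8\log M)$. Then*

$$\operatorname{rank}_+U\ge\Big(\frac{M}{2^9\log M}\Big)^N.$$

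*Proof.* See Appendix B. ◀

**Theorem 13.** *Fix $s\ge1$. For all large $n$ and all $\varepsilon\in[0,1]$, there is an instance with $\operatorname{conv}(\mathcal Y)=\mathcal P$, $m=O(n)$, and $s$ budget constraints on disjoint sets of items, for which every $\varepsilon$-formulation of $\Phi(\mathbf 0)$ has size at least*

$$n^{1-o(1)}\min\{n,1/\varepsilon\}^s.$$

*Here $1/0=\infty$, and the term $o(1)$ does not depend on $\varepsilon$.*

By Observation 3, this bound is tight up to a factor $n^{o(1)}$. For $\varepsilon=0$ it reads $n^{s+1-o(1)}$, while the formulation of [14] has size $O(n^{s+1})$.

*Proof.* **Parameters.** Set

$$M=2^{\lceil\sqrt{\log n}\,\rceil},\qquad t_0=\lfloor\log_Mn\rfloor-3,\qquad t=\big[\lfloor\log_M\min\{n,1/\varepsilon\}\rfloor-3\big]^+,\qquad N=t_0+st.$$

For large $n$ we have $t\le t_0$, $2\le N\le(s+1)\sqrt{\log n}$ and $32N^2\log M\le M$. Partition $E$ into a block $E_0$ of $t_0$ positions and blocks $E_1,\dots,E_s$ of $t$ positions each. A *word* of block $j$ is an element of $[M]^{E_j}$. For $j\ge1$, number these words by a bijection $\nu$ onto $[M^t]$.

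**Nominal problem.** A *slot* of block $j\ge1$ is a couple $(p,e)$, where $p\subseteq E$ has two elements and $e\in p\cap E_j$. Each of these blocks has $T=t(N-1)$ slots. A solution makes three kinds of choices:

- a word $x^0$ of block $0$;
- for each pair $p$, an element $v^p\in[M]^p$ that agrees with $x^0$ on $p\cap E_0$;
- for each slot $(p,e)$, a word of its block that agrees with $v^p$ at position $e$.

We encode them by nonnegative variables $y_{x^0}$, $y_{p,x^0,v}$ (for $v$ agreeing with $x^0$) and $y_{p,e,x'}$, subject to

$$\sum_{x^0}y_{x^0}=1,\qquad\sum_vy_{p,x^0,v}=y_{x^0},\qquad\sum_{x':\,x'_e=a}y_{p,e,x'}=\sum_{x^0,v:\,v_e=a}y_{p,x^0,v},$$

for all pairs $p$, words $x^0$, slots $(p,e)$ and symbols $a\in[M]$.

This polytope is integral. Indeed, given a feasible point $y$, make the choices at random in the order listed. Make each choice among the options compatible with the earlier ones, with probabilities proportional to the corresponding variables. The incidence vector of the outcome has expectation $y$.

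There are at most $N^2M^{t_0+2}\le n$ variables, and the same bound holds for the equations. We add variables fixed to zero to reach dimension $n$.

**Uncertainty.** The item $(p,e,x')$ has deviation bound $2\nu(x')$, and all other items have bound $0$. For $j\in[s]$, we impose

$$\sum\xi_{p,e,x'}/\nu(x')\le T,$$

where the sum runs over the slots and words of block $j$. For $y\in\mathcal Y$, let $\theta_{j,1},\dots,\theta_{j,T}$ be the numbers of the words chosen in the slots of block $j$. Lemma 1 and the identity $\alpha+2[\theta-\alpha]^+=\theta+|\theta-\alpha|$ give

$$F(y)=\sum_{j\in[s]}\min_{\alpha\ge0}\sum_{l\in[T]}\big(\alpha+2[\theta_{j,l}-\alpha]^+\big)=\sum_{j,l}\theta_{j,l}+\operatorname{dev}(y),$$

where $\operatorname{dev}(y)=\sum_j\min_\alpha\sum_l|\theta_{j,l}-\alpha|$.

Taking $\alpha=M^t$ shows that $D\le sTM^t\le N^2M^t$. If $t=0$, then $D=0$. Otherwise $\varepsilon M^t\le M^{-3}$. In both cases, $\varepsilon D\le\gamma:=1/(32\log M)$.

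**Costs.** Fix $S$. For $p=\{e,f\}$ and $v\in[M]^p$, let $\chi_e$ be $1$ if $v_e\in S_e$ and $0$ otherwise, define $\chi_f$ likewise, and put

$$g_p(v)=2\chi_e\chi_f-\frac{\chi_e+\chi_f}{N-1}+\binom N2^{-1}.$$

Two values of $g_p$ differ by at most $2$. For $x\in[M]^E$ we have $\sum_pg_p(x|_p)=(k(x,S)-1)^2$, which is the quadratic used in [9]. The vector $c^S$ gives cost $g_p(v)/2$ to $y_{p,x^0,v}$, cost $-\nu(x')$ to $y_{p,e,x'}$, and cost $0$ to the other variables. Thus

$$(c^S)^Ty+F(y)=\operatorname{dev}(y)+\tfrac12\sum_pg_p(v^p). \tag{7}$$

We claim that (7) is nonnegative on $\mathcal Y$. Form $x^*\in[M]^E$ from $x^0$ and, in each block $j\ge1$, a chosen word whose number is a median of $\theta_{j,1},\dots,\theta_{j,T}$. A median minimizes the sum of absolute deviations. So at most $\operatorname{dev}(y)$ slots carry a word different from that of $x^*$. Every pair $p$ with $v^p\ne x^*|_p$ has such a slot. Hence (7) is at least $\frac12(k(x^*,S)-1)^2\ge0$.

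**Conclusion.** Each $x\in[M]^E$ defines a solution $y^x$ in which all choices are restrictions of $x$. For this solution, (7) equals $\frac12(k(x,S)-1)^2$. By Lemma 11 with $\underline z=0$, an $\varepsilon$-formulation of size $\omega$ gives

$$\omega+2\ge\operatorname{rank}_+\big(\tfrac12(k(x,S)-1)^2+2\gamma\big)_{x,S}.$$

After division by $\frac12+2\gamma$, this matrix satisfies Lemma 12 with $\delta\le4\gamma=1/(8\log M)$. So $\omega+2\ge M^N(2^9\log M)^{-N}$. Finally, $M^N\ge n\min\{n,1/\varepsilon\}^sM^{-4(s+1)}$, and both $M^{4(s+1)}$ and $(2^9\log M)^N$ are $n^{o(1)}$. ◀

### 5.2 A fixed accuracy

We use two published results. For $f:\{-1,1\}^N\to\mathbb R_+$, let $\deg_+f$ be the least $k$ such that $f$ is a sum of nonnegative functions, each depending on at most $k$ variables.

**(a)** *Grigoriev [11] and Schoenebeck [19], in the form given by [13, Fact 3.2].* There is $\kappa>0$ such that the following holds for all large $N$. Some system $\mathcal E$ of $O(N)$ parity equations, each on three of $N$ variables, has $\max_z\operatorname{sat}(z)\le3/5$ and $\deg_+(a-\operatorname{sat})\ge\kappa N$ for every $a\in[3/5,1)$. Here $\operatorname{sat}(z)$ is the fraction of equations satisfied by $z$.

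**(b)** *Kothari, Meka and Raghavendra [13, Theorem 1.7].* For $u,u'\in\{0,1\}^\lambda$, let $\operatorname{ip}(u,u')=(-1)^{u_1+u'_1+u^Tu'}$. There are constants $c_1,c_2>0$ such that, if $f\ge0$ has mean $1$ and $\lambda\ge c_2\log N$, then the matrix with entries $f(\operatorname{ip}(x_1,x'_1),\dots,\operatorname{ip}(x_N,x'_N))$, for $x,x'\in(\{0,1\}^\lambda)^N$, has nonnegative rank at least

$$2^{c_1\lambda(\deg_+(f+1/N)-8\deg f)}.$$

Take $\lambda=\lceil c_2\log N\rceil$ and $f=\frac{10}3(\frac45-\operatorname{sat})$, which has mean $1$ and degree at most $3$. Write $z(x,x')=(\operatorname{ip}(x_j,x'_j))_{j\in[N]}$. Together, (a) and (b) give

$$\operatorname{rank}_+\big(\tfrac45-\operatorname{sat}(z(x,x'))\big)_{x,x'}\ge2^{\Omega(N\lambda)}. \tag{8}$$

**Theorem 14.** *For all large $s$, there is an instance with $n\le s^{O(1)}$, $\operatorname{conv}(\mathcal Y)=\mathcal P$, $m=O(n)$, and at most $s$ budget constraints on disjoint sets of items, for which every $\frac1{360}$-formulation of $\Phi(\mathbf 0)$ has size $2^{\Omega(s)}$.*

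*Proof.* Let $N$ be the largest integer with $12N\lambda\le s$, so that $N\lambda=\Omega(s)$. By the Gilbert–Varshamov bound, there is a map $\operatorname{code}:\{0,1\}^\lambda\to\{0,1\}^{6\lambda}$ whose values at distinct inputs differ in at least $\lambda$ positions.

For each equation $e\in\mathcal E$, a solution chooses a tuple $v$ containing one string $v_j\in\{0,1\}^\lambda$ for each variable $j$ of $e$. We use variables $y_{e,v}\ge0$ with $\sum_vy_{e,v}=1$. For each variable $j$ of $e$, each $k\in[6\lambda]$ and each $a\in\{0,1\}$, we add a variable

$$y_{e,j,k,a}=\sum_{v:\ \operatorname{code}(v_j)_k=a}y_{e,v}.$$

This polytope is integral. It has $n=N^{O(1)}$ variables and $O(n)$ constraints.

Let $\pi_j$ be the fraction of equations that contain $j$, so that $\sum_j\pi_j=3$. Only the items $(e,j,k,a)$ are uncertain, and they have deviation bound $\pi_j/\lambda$. For each of the $12N\lambda$ triples $(j,k,a)$, we impose $\sum_e\xi_{e,j,k,a}\le\pi_j/\lambda$. Then $F(y)=\sum_j\pi_jn_j/\lambda$, where $n_j$ counts the couples $(k,a)$ such that $y_{e,j,k,a}=1$ for some $e$.

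Call $j$ *inconsistent* if two equations choose different strings for it. When $\pi_j>0$, we have $7\lambda\le n_j\le12\lambda$ if $j$ is inconsistent, and $n_j=6\lambda$ otherwise. Hence

$$18+\sum_{j\text{ inconsistent}}\pi_j\le F(y)\le36.$$

For $x'\in(\{0,1\}^\lambda)^N$, let $c^{x'}$ give cost $-1/|\mathcal E|$ to $y_{e,v}$ if the values $\operatorname{ip}(v_j,x'_j)$ satisfy $e$. All other costs are $0$. The equations that contain an inconsistent variable form a fraction at most $\sum_{j\text{ inconsistent}}\pi_j$ of $\mathcal E$. The other equations are all evaluated at one common assignment. By (a), it follows that $(c^{x'})^Ty+F(y)\ge18-\frac35$ on $\mathcal Y$.

Let $y^x$ choose the string $x_j$ at every occurrence of $j$. Then $(c^{x'})^Ty^x+F(y^x)=18-\operatorname{sat}(z(x,x'))$. Apply Lemma 11 with $\underline z=18-\frac35$ and $\gamma=\frac1{10}\ge D/360$. The resulting matrix is exactly the one in (8). ◀

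We can pad these instances with variables fixed to zero. So, for $\varepsilon\le1/360$, compact $\varepsilon$-formulations do not exist in general once the rank is allowed to grow faster than $\log n$.

## 6 Conclusion

For nominal problems with a compact linear description, an arbitrarily small fixed loss of accuracy extends the formulations of [14] from a constant number of constraints to logarithmic rank. Among formulations whose feasible set does not depend on the nominal costs, this range is the largest possible for small $\varepsilon$, and exactness requires bounded rank in the worst case.

The results are theoretical, and we report no experiments. The grid of Remark 7 is easy to generate, but the general construction has large constants, and the circuit in Theorem 10 is not meant for implementation. It would be useful to have a direct MILP for matrices with mixed signs. Our lower bounds use specially designed nominal polytopes, so they leave open the optimal size for selection and spanning tree problems.

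## A Proof of Lemma 3

The case $k=0$ is trivial. Otherwise, we compute the affine hull of $K$ and a relative interior point by linear programming [12]. Covers transfer under affine changes of coordinates, so we may assume that $K\subset\mathbb R^k$ has $0$ in its interior. We use two operations, which apply to any such polytope.

**Thinning.** Given a $\tau$-cover $X$ with $\tau=\theta/2$, we compute a $\theta$-cover with at most $(28/\theta)^k$ points.

First discard the points of $X$ outside $(1+\tau)K$, since they cover no point of $K$. For $u\in K$, let $B_u=(K-u)\cap(u-K)$, a symmetric convex set. For each $u\in X/(1+\tau)$, select greedily a maximal subset $X_u\subseteq X$ in which all differences of distinct points lie outside $\tau B_u$. By maximality,

$$X\subseteq X_u+\tau B_u\subseteq X_u+\tau u-\tau K.$$

So $X_u+\tau u$ is a $\theta$-cover. We return the smallest of these covers. This takes $O(|X|^3)$ membership tests, each of which is a linear program.

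To bound the size, note that $\int_K\operatorname{vol}(B_z)\,dz=2^{-k}\operatorname{vol}(K)^2$ by Fubini's theorem. So some $z\in K$ has $\operatorname{vol}(B_z)\ge2^{-k}\operatorname{vol}(K)$. Write $z=x-\tau z'$ with $x\in X$ and $z'\in K$, and let

$$u=\frac{x}{1+\tau}=\frac{z+\tau z'}{1+\tau}.$$

By convexity, $B_u\supseteq B_z/(1+\tau)$, and hence $\operatorname{vol}(B_u)\ge4^{-k}\operatorname{vol}(K)$. The sets $x'+\frac\tau2B_u$, for $x'\in X_u$, are disjoint and lie in a translate of $(1+\frac{3\tau}2)K$. Comparing volumes gives

$$|X_u|\le(8/\tau+12)^k\le(28/\theta)^k.$$

**Refining.** Let $V$ be a $\frac12$-cover. Iterating the inclusion $K\subseteq V-\frac12K$ shows that, for odd $j$, the set $\sum_{i=0}^{j-1}(-\frac12)^iV$ is a $2^{-j}$-cover. It has at most $|V|^j$ points.

**The algorithm.** Let $K_t=K\cap[-2^t,2^t]^k$, so that $K_t\subseteq K_{t+1}\subseteq2K_t$. We can compute integers $t_-\le t_+$ of polynomial absolute value such that $K_{t_-}$ is a cube and $K_{t_+}=K$. The cube has an explicit $\frac12$-cover with $2^k$ points.

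Suppose that $K_t$ has a $\frac12$-cover with at most $56^k$ points. Refine it to a $\frac18$-cover $X$. Then

$$K_{t+1}\subseteq2K_t\subseteq2X-\tfrac14K_t\subseteq2X-\tfrac14K_{t+1}.$$

Thinning $2X$ gives a $\frac12$-cover of $K_{t+1}$ with at most $56^k$ points. Each new point is a linear combination of at most six old points, with fixed rational coefficients. So the numerators and the common denominator gain $O(1)$ bits in each round.

Once we reach $K$, we refine with the least odd $j$ such that $2^{-j}\le\theta/2$. Since $0\in K$, this gives a $(\theta/2)$-cover, and it has $(2/\theta)^{O(k)}$ points. A last thinning completes the construction. ◀

## B Proof of Lemma 12

We write $H$ for entropy and $I$ for mutual information, and we put $q=1/\log M$. The first step treats one position. The second is the direct-sum argument of [2, 5], with a biased coin.

### B.1 One position

Let $a_\pi$ and $b_\pi$ be finitely many nonnegative functions, defined on $[M]$ and on the subsets of $[M]$ respectively. Suppose that $\sum_\pi a_\pi(x)b_\pi(S)$ equals $1$ if $x\notin S$ and $\delta$ if $x\in S$. Let $(X,\mathbf S)$ be uniform among the couples with $X\notin\mathbf S$, and draw $\Pi=\pi$ with probability $a_\pi(X)b_\pi(\mathbf S)$. We claim that

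$$(1-q)\,I(\Pi;X\mid\mathbf S)+q\,I(\Pi;\mathbf S\mid X)\ge\log M-\log\log M-9. \tag{9}$$

Fix a value $\pi$ of positive probability. Let $X'$ and $\mathbf S'$ be independent, with laws proportional to $a_\pi$ and $b_\pi$, and let $\kappa_\pi=\Pr[X'\in\mathbf S']<1$. Given $\Pi=\pi$, the couple $(X,\mathbf S)$ is distributed as $(X',\mathbf S')$ conditioned on $X'\notin\mathbf S'$. There are $M2^{M-1}$ couples with $x\in S$, and as many with $x\notin S$. Therefore

$$\mathbb E\Big[\frac{\kappa_\Pi}{1-\kappa_\Pi}\Big]\le\frac1{M2^{M-1}}\sum_\pi\ \sum_{(x,S):\,x\in S}a_\pi(x)b_\pi(S)=\delta.$$

Let $\Lambda_\pi=\{z\in[M]\mid\Pr[z\in\mathbf S\mid\Pi=\pi]\le1/4\}$. For $z\notin\Lambda_\pi$, we have $\Pr[z\in\mathbf S']\ge(1-\kappa_\pi)/4$. By independence, $\kappa_\pi\ge\Pr[X'\notin\Lambda_\pi](1-\kappa_\pi)/4$. It follows that

$$\Pr[X\notin\Lambda_\pi\mid\Pi=\pi]\le\min\Big\{1,\frac{4\kappa_\pi}{(1-\kappa_\pi)^2}\Big\}\le\frac{8\kappa_\pi}{1-\kappa_\pi},$$

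where the last step distinguishes $\kappa_\pi\le\frac12$ from $\kappa_\pi>\frac12$. Hence $\Pr[X\notin\Lambda_\Pi]\le8\delta\le1/\log M$.

Let $\lambda=\mathbb E|\Lambda_\Pi|$. Conditioning on whether $X\in\Lambda_\Pi$ and using Jensen's inequality, we get

$$H(X\mid\Pi)\le1+8\delta\log M+\log(1+\lambda)\le2+\log(1+\lambda).$$

A bit that equals $1$ with probability at most $1/4$ has entropy below $5/6$. By subadditivity, $H(\mathbf S\mid\Pi)\le M-\lambda/6$.

On the other hand, $H(\mathbf S\mid X)=M-1$ and $H(X\mid\mathbf S)=H(X,\mathbf S)-H(\mathbf S)\ge\log M-1$. Thus

$$I(\Pi;X\mid\mathbf S)\ge\log M-3-\log(1+\lambda),\qquad I(\Pi;\mathbf S\mid X)\ge\lambda/6-1.$$

The left-hand side of (9) is therefore at least $\log M-5-\log(1+\lambda)+q\lambda/6$. Finally,

$$\log(1+\lambda)\le\log(6/q)+\log(1+q\lambda/6)\le\log\log M+4+q\lambda/6,$$

which proves (9).

### B.2 All positions

Write $U(x,S)=\sum_\pi a_\pi(x)b_\pi(S)$ with $\operatorname{rank}_+U$ nonnegative terms. Let the couples $(X_e,\mathbf S_e)$, $e\in E$, be independent and distributed as in B.1. Then $U(X,\mathbf S)=1$, so we can draw $\Pi=\pi$ with probability $a_\pi(X)b_\pi(\mathbf S)$.

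For each $e$, toss a coin that shows heads with probability $q$, independently of everything else. Let $O_e$ record the coin, together with $X_e$ on heads and with $\mathbf S_e$ on tails. The couples remain independent given $O=(O_e)_{e\in E}$. Hence

$$\log\operatorname{rank}_+U\ge H(\Pi)\ge I(\Pi;X,\mathbf S\mid O)\ge\sum_{e\in E}I(\Pi;X_e,\mathbf S_e\mid O). \tag{10}$$

Fix $e$, and condition on a value $o$ of $O_{-e}=(O_f)_{f\ne e}$. At each position $f\ne e$, one of $X_f$ and $\mathbf S_f$ is now fixed. So $X_{-e}$ and $\mathbf S_{-e}$ are independent, and $X_f\notin\mathbf S_f$ for all $f\neq e$. For $x\in[M]$ and $S\subseteq[M]$, define

$$a'_\pi(x)=\mathbb E[a_\pi(x,X_{-e})\mid o],\qquad b'_\pi(S)=\mathbb E[b_\pi(S,\mathbf S_{-e})\mid o].$$

Then $\sum_\pi a'_\pi(x)b'_\pi(S)$ equals $1$ if $x\notin S$ and $\delta$ if $x\in S$. Moreover, the probability of $\Pi=\pi$ given $(X_e,\mathbf S_e,o)$ is $a'_\pi(X_e)b'_\pi(\mathbf S_e)$.

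We are thus in the setting of B.1, and $I(\Pi;X_e,\mathbf S_e\mid O_e,\,O_{-e}=o)$ is the left-hand side of (9). Averaging over $o$ and summing in (10) gives

$$\log\operatorname{rank}_+U\ge N(\log M-\log\log M-9).$$ ◀
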